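# Low-Rank Tensor Regularization Has No Closed-Form Proximal Step

Claude

*Autonomous unpublished manuscript*

## Abstract

For matrices, one SVD gives the proximal step of a low-rank regularizer. For tensors, solvers such as NORT average several matrix steps instead, and the output is in general not a low-rank tensor. In this paper, we ask whether a better designed regularizer could have a closed-form proximal step with low-rank outputs, and show that it cannot. Consider any regularizer, convex or not, that is invariant under orthogonal changes of basis in each mode. If its step returns nonzero tensors of corank at least $m\ge2$ in all three modes on an open set, then every finite exact formula for it must solve an equation of degree at least $\sum_i\binom mi^3=\Theta(8^m/m)$. The bound is unconditional, and is tight up to a factor $8+o(1)$ at rank one. Invariance can be dropped when the outputs fill an open set of low-rank tensors. Thus, no finite number of polynomial-size SVDs computes the step of the overlapped nuclear norm or of its nonconvex variants. Moreover, the quadratic size of NORT's iterates is unavoidable for closed-form invariant steps.

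## 1. Introduction

The proximal step of a low-rank matrix regularizer shrinks singular values (Cai et al., 2010; Lu et al., 2015). This operation has three useful properties at once. It is an exact proximal step, so convergence theory applies. It has a closed form. Its output is low-rank, and so is cheap to store.

For tensors, the usual regularizer adds up matrix penalties over the unfoldings (Tomioka et al., 2010; Gandy et al., 2011). Yao et al. (2019) introduced a nonconvex version, and remarked that its proximal step "is not simple". Their solver, NORT, therefore uses the proximal average (PA) of the matrix steps. They observed that this average is the exact proximal step of a different regularizer.

The PA step has a closed form, but its output is a sum of tensors that are low-rank in different modes. For an $n\times n\times n$ tensor, this takes order $n^2$ numbers to store, while a tensor of bounded multilinear rank takes order $n$. The truncated higher-order SVD (HOSVD) has a closed form and a small output, but comes with no regularizer.

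NORT thus obtains a closed form by changing the regularizer. *Could a better change of regularizer recover all three properties?*

We answer this in the negative, by proving an Abel–Ruffini theorem that holds for all regularizers at once. The keys are (i) viewing a proximal step as one branch of a family of critical points, (ii) magnifying this family until the regularizer is reduced to a quadratic term, and (iii) showing that the limit has an exponentially large symmetric monodromy group. We also show that the PA step is, in two precise senses, the right compromise.

**Notation.** Tensors are denoted by calligraphic letters and lie in $\mathbb R^{I_1\times I_2\times I_3}$. The mode-$d$ unfolding of $\mathcal X$ is $\mathcal X_{\langle d\rangle}$, and the ranks $(r_1,r_2,r_3)$ of the unfoldings form the multilinear rank. We write $(A_1,A_2,A_3)\cdot\mathcal X$ for multiplication by $A_d$ in mode $d$, and $\mathcal X(u,v,w)$ for the associated trilinear form. Norms are Frobenius norms. Inner products are extended bilinearly to complex arguments. "Generic" means outside a proper algebraic subset. The symmetric and alternating groups are $\mathfrak S_E$ and $\mathfrak A_E$. A *section* of a group is a quotient of a subgroup.

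## 2. Related Works

### 2.1. Proximal Steps in Low-Rank Learning

A *regularizer* is any function $g$ with values in $\mathbb R\cup\{+\infty\}$ that is finite somewhere. A map $T$ on a nonempty open set $U$ is a *proximal step* of $g$ if
$$T(\mathcal Z)\in\operatorname{Arg}\min_{\mathcal X}\ \tfrac12\|\mathcal X-\mathcal Z\|^2+g(\mathcal X)\qquad\text{for all }\mathcal Z\in U .$$
The stepsize is absorbed into $g$. We call $g$ *invariant* if $g((O_1,O_2,O_3)\cdot\mathcal X)=g(\mathcal X)$ for all orthogonal $O_1,O_2,O_3$. Proximal steps are subgradient maps of convex functions, even for nonconvex $g$ (Moreau, 1965; Gribonval & Nikolova, 2020).

The regularizer of Yao et al. (2019; 2022) is
$$g(\mathcal X)=\sum_{d=1}^D\lambda_d\,\phi(\mathcal X_{\langle d\rangle}),\qquad \phi(X)=\sum_i\kappa(\sigma_i(X)),\qquad\lambda_d>0. \tag{1}$$

**Assumption 1.** On $[0,\infty)$, $\kappa$ is concave, nondecreasing, Lipschitz and not identically zero, and $\kappa(0)=0$.

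Examples are the capped-$\ell_1$, log-sum, SCAD and MCP penalties. The choice $\kappa(\alpha)=\alpha$ gives the overlapped nuclear norm. The PA step (Bauschke et al., 2008; Yu, 2013) shrinks the singular values of each unfolding and averages the $D$ results. It is a proximal step of an invariant regularizer, which depends on the stepsize.

### 2.2. Obstructions to Exact Computation

Best rank-one approximation and the tensor nuclear norm are NP-hard (Hillar & Lim, 2013; Friedland & Lim, 2018). These results concern particular regularizers. They do not apply to the overlapped nuclear norm, whose step is a convex conic program.

Friedland & Ottaviani (2014) counted the singular vector triples of a generic tensor. For $n\times n\times n$ tensors, their number satisfies
$$c_n\sim\frac{2}{\pi\sqrt3}\,\frac{8^n}{n} \tag{2}$$
(Ekhad & Zeilberger, 2016; Pantone, 2016). A large count does not by itself exclude a closed form, since a chain of small equations can have many solutions.

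Galois theory was used to exclude closed forms in geometric optimization by Bajaj (1988), and in graph drawing by Bannister et al. (2015). Our model of computation adapts the root computation trees of the latter. We compute a Galois group by the method of Harris (1979), which combines double transitivity with a transposition.

The number in our bound is the generic number of complex solutions of the equations for totally mixed equilibria in a three-player game (McKelvey & McLennan, 1997; Abo et al., 2025). Esterov (2019) studied Galois groups of systems with independent generic coefficients, and Orzech & Rinard (2026) obtained symmetric groups for games with two strategies per player. Our system is a gradient system. Its equations share coefficients, and so it needs a separate argument.

To our knowledge, no earlier result excludes a closed form for the step of (1), or treats all regularizers simultaneously.

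## 3. Limits of Closed-Form Proximal Steps

### 3.1. Simple Maps

**Definition 1.** A map on $U$ is *$N$-simple* if it is computed exactly by a finite program that halts on every input in $U$. The program may use finitely many real constants and the following operations:

1. arithmetic operations, sign tests, branches and loops;
2. radicals $x^{1/j}$ of positive numbers, of any index $j$;
3. listing, in lexicographic order, the real and imaginary parts of the roots of a nonzero real polynomial of degree at most $N$.

The running time is not restricted. The SVD of a matrix whose smaller side is at most $N$ is $N$-simple: find the eigenvalues of the smaller Gram matrix, and then use elimination and orthogonalization. For the penalties listed above, the PA step on $n\times n\times n$ tensors is $n$-simple. So are the truncated HOSVD and any finite number of sweeps of higher-order orthogonal iteration (HOOI) (De Lathauwer et al., 2000a;b).

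### 3.2. Lower Bounds

For integers $m\ge k\ge2$, let
$$E(m,k)=\sum_{i=0}^k\binom mi\binom m{k-i}\binom ki,\qquad F_m=E(m,m)=\sum_{i=0}^m\binom mi^3 .$$
The term $i=1$ shows that $E(m,k)\ge2m^2$. Moreover, $E(m,2)=3m^2-m$ and $F_m\ge 2^m$. Stirling's formula gives $F_m\sim\frac2{\pi\sqrt3}\frac{8^m}m$.

The following is our main result. All proofs are in the Appendix.

**Theorem 3.1.** *Let $m\ge k\ge 2$, and let $T$ be a proximal step of an invariant regularizer on $U$. Suppose that every output $T(\mathcal Z)$ is nonzero and has multilinear rank satisfying*
$$r_1\le I_1-m,\qquad r_2\le I_2-m,\qquad r_3\le I_3-k .$$
*If $T$ is $N$-simple, then $N\ge E(m,k)$.*

The regularizer need not be continuous, and $U$ may be arbitrarily small. Invariance can also be removed if the outputs are sufficiently varied. Let $M_r$ be the manifold of tensors of multilinear rank exactly $(r,r,r)$, where $r\ge1$.

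**Theorem 3.2.** *Let $m\ge k\ge2$, $I_1,I_2\ge r+m$ and $I_3\ge r+k$. Suppose that $T:U\to M_r$ is an open map and a proximal step of some regularizer. If $T$ is $N$-simple, then $N\ge E(m,k)$.*

Some condition such as openness is needed, since projection onto a fixed $r\times r\times r$ block is a linear proximal step.

**Remark 3.1.** Near a point of $M_r$, the truncated HOSVD is an analytic retraction onto $M_r$, and hence an open map. This remains true after any fixed number of HOOI sweeps. For $n\times n\times n$ tensors with $n-r\ge2$ and $F_{n-r}>n$, none of these maps is therefore a proximal step of any regularizer near $M_r$.

### 3.3. Overlapped Regularizers

As soon as two modes are penalized, the step of (1) has rank-one outputs on an open set. This gives the following.

**Corollary 3.3.** *Let $I_1\ge I_2\ge I_3\ge3$ and $D\in\{2,3\}$, and let $\kappa$ satisfy Assumption 1. If a proximal step of (1) on the whole space is $N$-simple, then $N\ge E(I_2-1,I_3-1)$. For $n\times n\times n$ tensors, $N\ge F_{n-1}=\Theta(8^n/n)$.*

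For $n\times n\times I_3$ tensors with $3\le I_3\le n$, the bound exceeds $n$. Hence, no splitting method built from SVDs of size at most $n$ and the other operations of Definition 1 can reach the exact step in finitely many iterations on every input.

The next result shows that Theorem 3.1 is nearly tight.

**Proposition 3.4.** *Let $n\ge3$. On some open set of $n\times n\times n$ tensors, the proximal step of the overlapped nuclear norm has nonzero rank-one outputs and is $c_n$-simple. By (2), $c_n/F_{n-1}\to8$.*

### 3.4. Optimality of the Proximal Average

#### 3.4.1. Size of the Output

**Corollary 3.5.** *Let $T$ be an $N$-simple proximal step of an invariant regularizer on $U\subseteq\mathbb R^{n\times n\times n}$. Let $2\le m\le n$ satisfy $F_m>N$. At every $\mathcal Z$ in a dense open subset of $U$, either $T(\mathcal Z)=0$, or some unfolding of $T(\mathcal Z)$ has rank greater than $n-m$ and the Jacobian of $T$ has rank at least $\binom n2-\binom{m-1}2$.*

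If $N$ is polynomial in $n$, we can take $m=O(\log n)$. Unless the step vanishes on a dense set, its outputs then contain a manifold of dimension $n^2/2-O(n)$. A storage format with a locally Lipschitz decoder needs at least this many real parameters to hold them, because such a decoder cannot increase Hausdorff dimension.

NORT stores $O(n^2)$ numbers when the ranks of its matrix steps are bounded. Its format is thus optimal up to a constant factor among closed-form invariant steps.

#### 3.4.2. Uniqueness among HOSVD Shrinkages

Let $\mathcal Z=(O_1,O_2,O_3)\cdot\mathcal S$ be the HOSVD, and let $\alpha_i,\beta_j,\gamma_l$ be the squared singular values of the three unfoldings. Given $w:(0,\infty)^3\to\mathbb R$, let $T_w$ multiply each nonzero core entry $\mathcal S_{ijl}$ by $w(\alpha_i,\beta_j,\gamma_l)$.

The PA step has this form with an additive $w$. The mode-specific soft-thresholding estimator of Gerard & Hoff (2017) has this form with a product $w$.

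**Proposition 3.6.** *Let $n\ge4$ and let $w$ be continuous. If $T_w$ is a proximal step of some regularizer on $\mathbb R^{n\times n\times n}$, then $w(\alpha,\beta,\gamma)=a(\alpha)+b(\beta)+c(\gamma)$ for some functions $a,b,c$.*

In other words, $T_w$ must be a sum of separate spectral maps of the three unfoldings, as in the PA step.

## 4. Examples

Table 1 evaluates Corollary 3.3 on two small formats, and on three formats from the experiments of Yao et al. (2019). As can be seen, the obstruction is already present when the third mode has only three entries.

*Table 1. Degree of the equations needed for the step of (1), with $D\ge2$.*

| format | PA step (sufficient) | exact step (lower bound) |
|---|---|---|
| $3\times3\times3$ | 3 | 10 |
| $10\times10\times10$ | 10 | 5,280,932 |
| $1000\times1000\times3$ (color images) | 1000 | 2,993,004 |
| $15088\times15088\times5$ (YouTube) | 15088 | $>10^{17}$ |
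| $400\times400\times400$ (synthetic) | 400 | $>10^{356}$ |

## 5. Conclusion

We showed that a tensor map cannot simultaneously be a proximal step of an invariant regularizer, have a closed form, and return nonzero outputs that are low-rank in all three modes. The proximal average keeps the first two properties, with outputs of essentially the least possible size.

The results concern exact algebraic formulas on open sets of inputs. They do not limit iterative approximation, or formulas using transcendental functions. It remains open whether, for cubical tensors, a closed-form invariant step can substantially lower the rank in two modes while the third stays nearly full.

## Appendix A. Proofs

Throughout, $(m_1,m_2,m_3)=(m,m,k)$, $s=m_1+m_2+m_3$ and $E=E(m,k)\ge8$.

### A.1. Permuting Critical Points

Let $\Theta(\xi;y)$ be holomorphic, where $\xi$ ranges over an open set and the parameter $y$ ranges over $\mathbb C^p$. Critical points and Hessians are taken with respect to $\xi$.

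We say that $\Theta$ *realizes* $\mathfrak S_E$ if, for some $y_0$, there are distinct nondegenerate critical points $\xi_1,\dots,\xi_E$ of $\Theta(\cdot;y_0)$ with the following property. For every permutation $\varpi$, there are a loop $y(t)$ based at $y_0$ and paths $\xi_i(t)$ of nondegenerate critical points of $\Theta(\cdot;y(t))$ that lead from $\xi_i$ to $\xi_{\varpi(i)}$.

**Lemma A.1.** *Suppose that $\Theta$ realizes $\mathfrak S_E$.*

(i) *The base point and the loops can be chosen to avoid any given proper algebraic subset of $\mathbb C^p$.*

(ii) *Suppose that $\Theta$ is entire, and that holomorphic functions $\Theta_\epsilon$, whose domains eventually contain every compact set, converge to $\Theta$ uniformly on compact sets. Then $\Theta_\epsilon$ realizes $\mathfrak S_E$ for all small $\epsilon$.*

*Proof.* The finitely many paths form a compact set of nondegenerate critical points. By the implicit function theorem, there is a $\delta>0$ such that the $\delta$-ball around each $\xi_i(t)$ contains exactly one critical point, even after a sufficiently small perturbation of the loops, or of $\Theta$ in the local $C^2$ norm. This point is nondegenerate and continuous in $t$, so the same permutations occur.

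Part (i) follows because a proper algebraic subset has real codimension at least two. Part (ii) follows from Cauchy's estimates. ∎

### A.2. A Model Family

Let $\mathbb Y=\mathbb C^{(m_1+1)\times(m_2+1)\times(m_3+1)}$, with indices starting at $0$. For $x=(x_1,x_2,x_3)$ with $x_d\in\mathbb C^{m_d}$, put $\hat x_d=(1,x_d)$ and
$$p_{\mathcal Y}(x)=\mathcal Y(\hat x_1,\hat x_2,\hat x_3),\qquad\mathcal Y\in\mathbb Y .$$

**Lemma A.2.** *The family $p_{\mathcal Y}(x)$ realizes $\mathfrak S_E$.*

*Proof.* Let $\Lambda=\{(x,\mathcal Y):\nabla p_{\mathcal Y}(x)=0\}$. The equations determine the linear coefficients of $p_{\mathcal Y}$ from $x$ and the other coefficients. Thus $\Lambda$ is isomorphic to an affine space of dimension $\dim\mathbb Y$. The projection $\pi:\Lambda\to\mathbb Y$ has Jacobian determinant $\pm\det\nabla^2p_{\mathcal Y}(x)$. By Sard's theorem, all critical points of a generic $p_{\mathcal Y}$ are nondegenerate.

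*Step 1: counting.* Let $H_d\subset\mathbb C^{m_d+1}$ be the hyperplane on which coordinate $0$ vanishes. Homogenize the equations on $\prod_d\mathbb P^{m_d}$. At the point $(v_1,v_2,v_3)$, they say that $\mathcal Y$ annihilates
$$H_1\otimes v_2\otimes v_3+v_1\otimes H_2\otimes v_3+v_1\otimes v_2\otimes H_3 .$$

Consider the stratum at infinity on which $v_d\in H_d$ exactly for $d\in J$, where $J\ne\emptyset$. The stratum has dimension $s-|J|$, and the displayed space has dimension $s-|J|+1$. Hence, the closure $\Sigma_J$ of the set of $\mathcal Y$ with a solution in this stratum is a proper irreducible subvariety of $\mathbb Y$.

For $d\in J$, the equations do not involve the slice of $\mathcal Y$ whose $d$th index is $0$. Thus $\Sigma_J$ is invariant under arbitrary changes of that slice.

A generic $\mathcal Y$ has no solution at infinity. By the multihomogeneous Bézout theorem, its number of critical points is the coefficient of $t_1^mt_2^mt_3^k$ in $(t_2+t_3)^m(t_1+t_3)^m(t_1+t_2)^k$. This coefficient is $E$.

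*Step 2: double transitivity.* Consider two distinct critical points $x,x'$. By affine changes of variables in the three blocks, assume that $x=0$, and that $x'_d$ is the first unit vector in each block where the points differ. Criticality at $0$ makes the $s$ linear coefficients vanish. Below, $i,j,l\ge1$.

- *The points differ only in block 1.* The further conditions are $\mathcal Y_{1j0}=\mathcal Y_{10l}=0$, and there are $s-m_1$ of them. Such pairs form a set of dimension $s+m_1$. The triples $(x,x',\mathcal Y)$ therefore have dimension $\dim\mathbb Y+m_1-m_2-m_3$.
- *They differ exactly in blocks 1 and 2.* The conditions are $\mathcal Y_{i10}=\mathcal Y_{1j0}=0$ and $\mathcal Y_{10l}+\mathcal Y_{01l}+\mathcal Y_{11l}=0$, which have rank $s-1$. Such pairs have dimension $2s-m_3$, so the triples have dimension $\dim\mathbb Y+1-m_3$.
- *They differ in all blocks.* The conditions are $\mathcal Y_{i10}+\mathcal Y_{i01}+\mathcal Y_{i11}=0$ and the analogous ones for the other two modes. Each condition with index at least $2$ contains a trilinear coefficient that appears in no other condition. The three conditions with index $1$ are independent in $\mathcal Y_{110},\mathcal Y_{101},\mathcal Y_{011}$. The rank is therefore $s$.

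Every $m_d$ is at least $2$ and is smaller than the sum of the other two. So the first two cases, and their permutations, do not occur for generic $\mathcal Y$.

In the last case, the triples form a vector bundle over an irreducible base. The covering of generic $\mathcal Y$ by ordered pairs of distinct critical points is thus connected. Hence, the monodromy group is doubly transitive.

*Step 3: a fold point.* Let $\Pi$ be a cyclic $3\times3$ permutation matrix, let $B=\Pi-\Pi^\top$, and let $K=\mathbf 1\mathbf 1^\top-I$. On the first coordinates of the three blocks, followed by their second coordinates, consider
$$\begin{pmatrix}0&B^\top\\ B&K\end{pmatrix}.$$
If $(a,b)$ is in its kernel, then $b=t\mathbf 1$ and $Ba+2t\mathbf 1=0$. Since $\mathbf 1^\top B=0$, we get $t=0$. The kernel is therefore spanned by $(\mathbf 1,0)$.

Take the direct sum with $k-2$ copies of $K$ on the three blocks, and $m-k$ copies of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on blocks 1 and 2. This gives a symmetric $s\times s$ matrix with zero diagonal blocks. Its kernel is spanned by a vector $\eta=(\eta_1,\eta_2,\eta_3)$ with every $\eta_d\ne0$.

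Choose $p_{\mathcal Y}$ with no linear part, with this Hessian at $0$, and with a trilinear part that is nonzero at $\eta$. The adjugate of the Hessian is a nonzero multiple of $\eta\eta^\top$. So the derivative of $\det\nabla^2p_{\mathcal Y}$ along $\eta$ is a nonzero multiple of $\partial_\eta^3p_{\mathcal Y}\ne0$. Thus $\pi$ has a fold at $(0,\mathcal Y)$: in suitable local coordinates it is $(z,z')\mapsto(z^2,z')$.

*Step 4: a transposition.* Let $R\subset\Lambda$ be the set of degenerate critical points, and let $R_0$ be its component through this fold. The closure $\Delta$ of $\pi(R_0)$ is an irreducible hypersurface.

Let $(x,\mathcal Y)\in R$, and let $\eta\ne0$ be in the kernel of the Hessian. Regard $\eta_d$ as an element of $H_d$. Differentiating $\nabla p_{\mathcal Y}(x)=0$ and pairing with $\eta$ shows that the image of $d\pi$ is annihilated by the nonzero tensor
$$\nu(x,\eta)=\eta_1\otimes\hat x_2\otimes\hat x_3+\hat x_1\otimes\eta_2\otimes\hat x_3+\hat x_1\otimes\hat x_2\otimes\eta_3 .$$

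Now take $\mathcal Y$ generic in $\Delta$. It is a smooth point of $\Delta$, and is the image of a fold point $(x,\mathcal Y)$ with every $\eta_d\neq0$. The normal to $\Delta$ at $\mathcal Y$ is $\nu(x,\eta)$.

In each mode, the slice of $\nu(x,\eta)$ with index $0$ is nonzero. By the invariance noted in Step 1, $\Delta$ is none of the $\Sigma_J$. So $\mathcal Y$ has no solution at infinity.

Let $x'$ be any degenerate critical point of $p_{\mathcal Y}$, with kernel vector $\eta'$. By genericity, $(x',\mathcal Y)$ lies on a component of $R\cap\pi^{-1}(\Delta)$ that dominates $\Delta$. This component has the same dimension as $\Delta$, and $\pi$ maps it locally biholomorphically onto $\Delta$ at that point. Hence $\nu(x',\eta')$ is also normal to $\Delta$, and is proportional to $\nu(x,\eta)$.

The tensor $\nu(x,\eta)$ has multilinear rank $(2,2,2)$, so every $\eta'_d\ne0$. Its mode-1 contractions are the matrices
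$$a\,\hat x_2\otimes\hat x_3+b\,(\eta_2\otimes\hat x_3+\hat x_2\otimes\eta_3),$$
which have rank two unless $b=0$. The tensor therefore determines $x_2$ and $x_3$, and by symmetry also $x_1$. Thus $x'=x$.

The fiber over $\mathcal Y$ consists of one fold point and otherwise nondegenerate points. By compactness of $\prod_d\mathbb P^{m_d}$, nearby fibers stay close to it. A small loop around $\Delta$ therefore induces a transposition. A doubly transitive group containing a transposition is $\mathfrak S_E$. ∎

### A.3. Adding a Core Tensor

For a real core $\mathcal C\in\mathbb R^{r_1\times r_2\times r_3}$, vectors $\omega_d\in\mathbb R^{r_d}$ and variables $A_d\in\mathbb C^{m_d\times r_d}$, define
$$P_{\mathcal Y}(A)=\Big\langle\mathcal Y,\ \Big(\tbinom{\omega_1^\top}{A_1},\tbinom{\omega_2^\top}{A_2},\tbinom{\omega_3^\top}{A_3}\Big)\cdot\mathcal C\Big\rangle ,$$
where $\binom{\omega_d^\top}{A_d}$ is the matrix $A_d$ with the row $\omega_d^\top$ placed on top.

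**Lemma A.3.** *The family $P_{\mathcal Y}(A)-\frac12\tilde q(A)$ realizes $\mathfrak S_E$ in each of the following cases.*

(a) *$\mathcal C\ne0$, $\tilde q(A)=\sum_d\operatorname{tr}(A_dQ_dA_d^\top)$ with real positive definite $Q_d$, and $\omega$ maximizes $\mathcal C(\omega_1,\omega_2,\omega_3)$ subject to $\omega_d^\top Q_d\omega_d=1$ for all $d$.*

(b) *$r_1=r_2=r_3$, every $\omega_d=\mathbf 1$, $\mathcal C$ is generic, and $\tilde q$ is any quadratic form. The genericity condition does not depend on $\tilde q$.*

*Proof.* Let $A(x)$ be given by $A_d=x_d\omega_d^\top$. At $A(x)$,
$$\nabla_{A_1}P_{\mathcal Y}=\nabla_{x_1}p_{\mathcal Y}(x)\ \mathcal C(\cdot,\omega_2,\omega_3)^\top,\qquad \nabla^2_{A_1A_2}P_{\mathcal Y}=\nabla^2_{x_1x_2}p_{\mathcal Y}(x)\otimes\mathcal C(\cdot,\cdot,\omega_3), \tag{3}$$
and similarly in the other modes.

(a) Let $\mu>0$ be the maximum. The Lagrange conditions give $\mathcal C(\cdot,\omega_2,\omega_3)=\mu Q_1\omega_1$, and likewise for the other modes. By (3), the gradient of $P_{\mathcal Y}-\frac12\tilde q$ with respect to $A_d$ at $A(x)$ is
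$$\big(\mu\nabla_{x_d}p_{\mathcal Y}(x)-x_d\big)(Q_d\omega_d)^\top .$$
So $A(x)$ is critical whenever $x$ is critical for $\mu p_{\mathcal Y}(x)-\frac12x^\top x$.

The latter family realizes $\mathfrak S_E$. Indeed, replacing $\mathcal Y$ by $\mathcal Y/(\mu\epsilon)$ and multiplying by $\epsilon$ gives $p_{\mathcal Y}-\frac\epsilon2x^\top x$, to which Lemmas A.1(ii) and A.2 apply.

It remains to ensure nondegeneracy in all the variables $A$. The critical pairs $(x,\mathcal Y)$ of $\mu p_{\mathcal Y}-\frac12x^\top x$ again form an affine space of dimension $\dim\mathbb Y$. The Hessian determinant of $P_{\mathcal Y}-\frac12\tilde q$ at $A(x)$ is a polynomial on this space. It is nonzero at $(0,0)$, since $\tilde q$ is nondegenerate. Its zero set therefore projects into a proper algebraic subset of $\mathbb Y$, which the loops can avoid by Lemma A.1(i).

(b) By (3), $A(x)$ is critical for $P_{\mathcal Y}$ whenever $(x,\mathcal Y)\in\Lambda$. Fix one such pair with $x$ nondegenerate. If $\mathcal C$ is the diagonal tensor of ones, the Hessian of $P_{\mathcal Y}$ at $A(x)$ is $\nabla^2p_{\mathcal Y}(x)\otimes I$, which is invertible. It is therefore invertible for generic $\mathcal C$.

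For such a $\mathcal C$, the Hessian determinant is a nonzero polynomial on $\Lambda$. As in (a), $P_{\mathcal Y}$ realizes $\mathfrak S_E$. Rescaling $\mathcal Y$ and applying Lemma A.1(ii) allows us to add $-\frac12\tilde q$. ∎

### A.4. Galois Groups of Simple Maps

Let $\mathbb C(\mathcal Z)$ be the field of rational functions in the entries of the input.

**Lemma A.4.** *Let $T$ be $N$-simple on $U$. On some ball in $U$, the entries of $T$ are analytic, and are algebraic over $\mathbb C(\mathcal Z)$. Let $G$ be the Galois group of the normal closure of the field they generate. If $\mathfrak S_E$ is a section of $G$, then $N\ge E$.*

*Proof.* The program has countably many finite execution paths. Each is followed on a semialgebraic set of inputs, on which all computed quantities are semialgebraic functions. A semialgebraic set with empty interior has measure zero. So a single path is followed on some ball in $U$.

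Semialgebraic functions are analytic outside a set of smaller dimension (Bochnak et al., 1998). After shrinking the ball, all quantities computed on this path are analytic.

These quantities lie in a finite tower of extensions of $\mathbb C(\mathcal Z)$. Each extension adjoins either a radical, or all roots of a polynomial of degree at most $N$. Real and imaginary parts need no further extension, since the conjugate of a root is also a root.

The normal closure is obtained by successively splitting these polynomials and their Galois conjugates. Its Galois group thus has a subnormal series whose factors are cyclic or are subgroups of $\mathfrak S_N$. The group $G$ is a quotient of it.

A simple section of a finite group is a section of some factor of any subnormal series. As $E\ge5$, the group $\mathfrak A_E$ is simple and nonabelian. It must therefore be a section of $\mathfrak S_N$. Hence $E!/2\le N!$, which forces $N\ge E$. ∎

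### A.5. Proofs of Theorems 3.1 and 3.2

We prove both theorems together. Case (a) refers to Theorem 3.1 and case (b) to Theorem 3.2. We start on the ball given by Lemma A.4.

*Step 1: the step is a nondegenerate critical point.* Put $f(\mathcal X)=\frac12\|\mathcal X\|^2+g(\mathcal X)$ and
$$\psi(\mathcal Z)=\sup_{\mathcal X}\ \langle\mathcal Z,\mathcal X\rangle-f(\mathcal X).$$
The function $\psi$ is convex, and $T(\mathcal Z)$ attains the supremum. Every maximizer is a subgradient of $\psi$. Since $T$ is continuous, $\psi$ is differentiable on the ball with $\nabla\psi=T$. Thus $\psi$ is analytic there, and the maximizer is unique.

Pass to a smaller open set $V$ on which both the Jacobian rank and the multilinear rank $(r_1,r_2,r_3)$ of $T$ are constant. By the constant rank theorem, we may assume that $M=T(V)$ is an analytic submanifold, and that $T:V\to M$ is a submersion. If $\zeta$ is a local analytic right inverse of $T$, then on $M$
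$$f(\mathcal X)=\langle\zeta(\mathcal X),\mathcal X\rangle-\psi(\zeta(\mathcal X)).$$
Hence, the restriction of $f$ to $M$ is analytic.

Fix $\mathcal Z_0\in V$, and an analytic chart $\xi\mapsto\mathcal X(\xi)$ of $M$ with $\mathcal X(0)=T(\mathcal Z_0)$. Define
$$\Theta(\xi;\mathcal Z)=\langle\mathcal Z,\mathcal X(\xi)\rangle-f(\mathcal X(\xi)).$$
For $\mathcal Z$ near $\mathcal Z_0$, the coordinate $\xi(\mathcal Z)$ of $T(\mathcal Z)$ maximizes $\Theta(\cdot;\mathcal Z)$. Differentiating the first-order condition gives $\nabla^2\Theta\,D\xi=-D\mathcal X^\top$, where $D\xi$ and $D\mathcal X$ are Jacobians. The right side is surjective. So the Hessian at $(0;\mathcal Z_0)$ is invertible, and hence negative definite.

*Step 2: it suffices that $\Theta$ realizes $\mathfrak S_E$.* Extend $\mathcal X(\xi)$ and $f(\mathcal X(\xi))$ holomorphically to a small polydisc on which $\mathcal X$ is an injective immersion. Then $\Theta$ is defined for **all** complex tensors $\mathcal Z$, because it is affine in $\mathcal Z$.

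For fixed $\xi$, the equations $\nabla_\xi\Theta=0$ are independent affine conditions on $\mathcal Z$. Their solutions thus form an affine bundle over the polydisc, which is a connected complex manifold. Near $(0,\mathcal Z_0)$, the map $(\xi,\mathcal Z)\mapsto(\mathcal Z,\mathcal X(\xi))$ sends this manifold into the graph of the holomorphic extension of $T$. By the identity theorem, it sends the whole manifold into the Zariski closure $\Gamma$ of that graph.

The variety $\Gamma$ is irreducible. Outside a proper algebraic set of inputs, it is a finite covering of the input space, and its monodromy group is $G$ (Harris, 1979).

Suppose that $\Theta$ realizes $\mathfrak S_E$. By Lemma A.1(i), the loops can be chosen to avoid this algebraic set. The paths of critical points are then lifts of the loops to $\Gamma$. So a subgroup of $G$ preserves $E$ points of a fiber and induces every permutation of them. Lemma A.4 gives $N\ge E$.

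*Step 3: coordinates.* Change orthonormal bases in the three modes, which preserves all hypotheses. We may then assume that $T(\mathcal Z_0)$ is supported on the leading $r_1\times r_2\times r_3$ block, with core $\mathcal C\neq0$. Nearby tensors of the same multilinear rank have the analytic chart
$$(\mathcal C',B_1,B_2,B_3)\mapsto\big(W(B_1),W(B_2),W(B_3)\big)\cdot\mathcal C',\qquad W(B)=\begin{pmatrix}(I-B^\top B)^{1/2}\\B\end{pmatrix},$$
where $B_d$ has size $(I_d-r_d)\times r_d$.

In case (b), $M$ is open in $M_r$. We can therefore choose $\mathcal Z_0$ and the bases so that $\mathcal C$ is generic in the sense of Lemma A.3(b). Put $\mathcal C(c)=\mathcal C+c$, $\xi=(c,B)$ and $\mathcal Z_*=\mathcal Z_0$.

In case (a), uniqueness of the maximizer makes $T$ commute with orthogonal changes of basis that keep the input in $V$. So $M$ is locally invariant under changes of basis near the identity. The matrix $W(B)$ consists of the first columns of the orthogonal matrix
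$$\begin{pmatrix}(I-B^\top B)^{1/2}&-B^\top\\B&(I-BB^\top)^{1/2}\end{pmatrix},$$
which is near the identity. Hence, locally, both membership in $M$ and the value of $f$ depend only on $\mathcal C'$. We can take $\xi=(c,B)$, where $\mathcal C(c)$ parametrizes a submanifold of cores, $\mathcal C(0)=\mathcal C$, and $f$ depends only on $c$.

Still in case (a), let $\mathcal S$ be the leading block of $\mathcal Z_0$, and let $\mathcal Z_*$ be $\mathcal S$ padded with zeros. The function $\Theta(\cdot;\mathcal Z_*)$ is even in each $B_d$, and it agrees with $\Theta(\cdot;\mathcal Z_0)$ when $B=0$. When only one $B_d$ is nonzero and $c=0$, the two functions differ by a linear term.

It follows that $\xi=0$ is critical for $\Theta(\cdot;\mathcal Z_*)$. Its Hessian is block diagonal in $(c,B_1,B_2,B_3)$, with the same diagonal blocks as the Hessian at $\mathcal Z_0$. It is thus negative definite.

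Expanding $(I-B_d^\top B_d)^{1/2}$ shows that the quadratic term in $B_d$ is $-\frac12\operatorname{tr}(B_dQ_dB_d^\top)$, where $Q_d$ is the symmetric part of $\mathcal S_{\langle d\rangle}\mathcal C_{\langle d\rangle}^\top$. Since $B_d$ has at least one row, $Q_d$ is positive definite.

In both cases, we now have
$$\Theta(\xi;\mathcal Z_*)=\Theta(0;\mathcal Z_*)-\tfrac12q(\xi)+O(\|\xi\|^3), \tag{4}$$
with $q$ positive definite on real vectors.

*Step 4: magnification.* Choose $\omega_d$ as in the corresponding case of Lemma A.3. Let $A_d$ be the first $m_d$ rows of $B_d$; these exist because $I_d-r_d\ge m_d$. Define the $(m_d+1)\times I_d$ matrices
$$L_d=\begin{pmatrix}\omega_d^\top&0&0\\0&\epsilon^{-1}I_{m_d}&0\end{pmatrix},$$
whose column blocks have widths $r_d$, $m_d$ and $I_d-r_d-m_d$. Put
$$\mathcal Z_\epsilon(\mathcal Y)=\mathcal Z_*+\epsilon^2\,(L_1^\top,L_2^\top,L_3^\top)\cdot\mathcal Y .$$

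As $\epsilon\to0$, we have $L_dW(\epsilon B_d)\to\binom{\omega_d^\top}{A_d}$ and $\mathcal C(\epsilon c)\to\mathcal C$. Together with (4), this gives
$$\epsilon^{-2}\big[\Theta(\epsilon\xi;\mathcal Z_\epsilon(\mathcal Y))-\Theta(0;\mathcal Z_*)\big]\ \longrightarrow\ P_{\mathcal Y}(A)-\tfrac12q(\xi), \tag{5}$$
uniformly on compact sets of complex $(\xi,\mathcal Y)$.

Write $\xi=(A,\xi')$. Completing the square gives $q(\xi)=\tilde q(A)+q'(\xi'-\ell(A))$, where $\ell$ is linear and $q'$ is nondegenerate. In case (a), $\tilde q(A)=\sum_d\operatorname{tr}(A_dQ_dA_d^\top)$.

The nondegenerate critical points of the limit in (5) thus correspond to those of $P_{\mathcal Y}-\frac12\tilde q$. By Lemma A.3, the limit realizes $\mathfrak S_E$. By Lemma A.1(ii), so does the left side of (5) for small $\epsilon$. Hence $\Theta$ realizes $\mathfrak S_E$, along the loops $\mathcal Z_\epsilon(\mathcal Y(t))$. Step 2 completes the proof. ∎

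### A.6. Proof of Corollary 3.3

Let $\mathcal E=e_1\otimes e_1\otimes e_1$ and $\mathcal Z_0=t\mathcal E$, where $t>0$ is so large that $t^2/2>\kappa(t)\sum_d\lambda_d$. We show that for all $\mathcal Z$ near $\mathcal Z_0$, every minimizer is a nonzero rank-one tensor. Theorem 3.1 then applies with $m=I_2-1$ and $k=I_3-1$.

Multiplying any mode by an orthogonal projector does not increase any singular value of any unfolding, and so does not increase $g$. Thus every minimizer at $\mathcal Z_0$ is a multiple of $\mathcal E$. By the choice of $t$, it is nonzero.

Suppose that the claim fails along a sequence $\mathcal Z\to\mathcal Z_0$, with minimizers $\mathcal X$. These are bounded, since $\|\mathcal X-\mathcal Z\|\le\|\mathcal Z\|$. Along a subsequence, they converge to a minimizer at $\mathcal Z_0$, which is a nonzero multiple of $\mathcal E$. So eventually $\mathcal X$ is nonzero, and is not of rank one.

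For $d=1,2$, let $u_d$ be the leading left singular vector of $\mathcal X_{\langle d\rangle}$. Let $\Pi$ be multiplication by $(u_1u_1^\top,u_2u_2^\top,I)$. Then $\Pi\mathcal X$ has rank at most one, so $\mathcal R=\mathcal X-\Pi\mathcal X\ne0$. Also $\|\mathcal Z-\Pi\mathcal Z\|\to0$, because $u_du_d^\top\to e_1e_1^\top$.

The nonleading singular values of $\mathcal X$ are eventually at most $1$. Concavity gives $\kappa(\alpha)\ge\kappa(1)\alpha$ on $[0,1]$, with $\kappa(1)>0$. Therefore
$$g(\mathcal X)-g(\Pi\mathcal X)\ \ge\ \sum_{d=1}^2\lambda_d\sum_{i\ge2}\kappa\big(\sigma_i(\mathcal X_{\langle d\rangle})\big)\ \ge\ \kappa(1)\min(\lambda_1,\lambda_2)\,\|\mathcal R\| .$$
On the other hand,
$$\tfrac12\|\Pi\mathcal X-\mathcal Z\|^2-\tfrac12\|\mathcal X-\mathcal Z\|^2=\langle\mathcal R,\mathcal Z-\Pi\mathcal Z\rangle-\tfrac12\|\mathcal R\|^2\le\|\mathcal R\|\,\|\mathcal Z-\Pi\mathcal Z\| .$$
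So $\Pi\mathcal X$ eventually has a smaller objective than $\mathcal X$, a contradiction. ∎

### A.7. Proof of Proposition 3.4

Take $\kappa(\alpha)=\alpha$, and work in the neighborhood found in A.6. Minimizing over rank-one tensors gives
$$T(\mathcal Z)=\Big(\mathcal Z(u_1,u_2,u_3)-\sum_d\lambda_d\Big)\,u_1\otimes u_2\otimes u_3,$$
where the unit vectors $u_d$ maximize $\mathcal Z(u_1,u_2,u_3)$. They form a singular vector triple of $\mathcal Z$.

The map $T$ is semialgebraic, so the affine coordinates of $([u_1],[u_2],[u_3])$ are analytic on a smaller ball. A generic complex tensor has exactly $c_n$ singular vector triples (Friedland & Ottaviani, 2014). These coordinates therefore generate an extension of $\mathbb R(\mathcal Z)$ of degree at most $c_n$.

By the primitive element theorem, they are rational functions of $\mathcal Z$ and of one root of a polynomial of degree at most $c_n$. Shrink the ball so that no denominator vanishes, and this root has a fixed position in the ordered list of roots. Normalizing the vectors needs only square roots. ∎

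### A.8. Proof of Corollary 3.5

Every nonempty open subset of $U$ contains a set $V$ as in Step 1 of A.5. The union of all such sets is open and dense.

On each $V$, either $T=0$, or Theorem 3.1 with $k=m$ gives $r_d>n-m$ for some $d$. In the latter case, $M=T(V)$ is locally invariant under orthogonal changes of basis in mode $d$, as in Step 3 of A.5.

An orthogonal matrix fixes $\mathcal X_{\langle d\rangle}$ exactly when it fixes the column space pointwise. The orbit of an output thus has dimension $\binom n2-\binom{n-r_d}2\ge\binom n2-\binom{m-1}2$. This is a lower bound on $\dim M$, which is the rank of the Jacobian. ∎

### A.9. Proof of Proposition 3.6

Consider tensors with positive entries at the seven positions
$$(1,1,1),\ (1,2,2),\ (1,3,3),\ (2,1,4),\ (3,2,4),\ (2,4,1),\ (3,4,2),$$
and zeros elsewhere. Any two of these positions differ in at least two indices. So the Gram matrices of all three unfoldings are diagonal, with the sums of squares of the slices on the diagonal. Hence $T_w$ multiplies each entry by $w$, evaluated at the sums of squares of the three slices containing it.

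Let $x$ and $y$ be the first two entries. Let $(\alpha,\beta,\gamma)$ and $(\alpha,\beta',\gamma')$ be their slice sums. The other five entries adjust these five sums independently. Thus $(x,y,\alpha,\beta,\gamma,\beta',\gamma')$ are smooth coordinates, and any positive values of the last five occur when $x$ and $y$ are small.

On this family, $T_w$ is a continuous subgradient map of the restriction of the convex function $\psi$ from A.5. It is therefore the gradient of that restriction.

Mixed derivatives commute in the sense of distributions. Differentiate $x\,w(\alpha,\beta,\gamma)$ in $y$, and $y\,w(\alpha,\beta',\gamma')$ in $x$, keeping the other tensor entries fixed. This gives
$$2xy\,\partial_\alpha w(\alpha,\beta,\gamma)=2xy\,\partial_\alpha w(\alpha,\beta',\gamma').$$
So $w(\alpha,\beta,\gamma)-w(\alpha,\beta',\gamma')$ does not depend on $\alpha$, which means that $w=a(\alpha)+v(\beta,\gamma)$. The same argument in the second mode gives $v=b(\beta)+c(\gamma)$. ∎
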